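# How Deep Must a Weight Encoder Be to Predict a Recurrent Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

A probing encoder learns the response of a recurrent neural network (RNN) to $T$ inputs by running it for $T$ steps. Can an encoder that reads the weights do so with far fewer layers? We answer this exactly for wide RNNs with Gaussian weights, LSTMs included, and for permutation invariant encoders that are polynomials of any bounded degree. We attach a random tree to the RNN. The smallest relative error of a Deep Weight Space Net with $d$ layers is the probability that this tree has diameter above $2d+1$. For encoders with tensors of arbitrary order and $q$ nested poolings, it is the probability that the treedepth exceeds $q$. For tanh RNNs the tree is a Galton–Watson tree, critical precisely at the edge of chaos. Up to that point, bounded depth achieves any given accuracy at all sequence lengths. Beyond it, a fixed share of the output variance stays out of reach until $d=T-O(1)$, and higher-order tensors save at most a constant factor.

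## 1 Introduction

Herrmann, Faccio and Schmidhuber (2024) distinguish two kinds of RNN weight encoders. *Functionalist* encoders feed probing sequences to the RNN, and *mechanistic* encoders read its weights. Among the latter, their recurrent Deep Weight Space Net (DWSNet) stands out. It is listed as permutation invariant and universal, with a parameter count independent of the number $N$ of hidden neurons.

These properties say nothing about time. An RNN applies its weight matrix once per input, whereas a DWSNet has a fixed number of layers, four in their experiments. We ask how much of an RNN's behavior at step $T$ is visible to an encoder of a given depth.

The usual tools cannot answer this. Universality theorems let the encoder grow with $N$. Lower bounds from the Weisfeiler–Leman test need neurons that look alike, and generic weights have none. We therefore study prediction error on random weights, using encoders whose polynomial degree is arbitrary but does not grow with $N$.

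**This paper makes three contributions:**

1. We determine the optimal error at every depth, both for DWSNets and for invariant networks of unrestricted tensor order (Theorem 4.1).
2. For tanh RNNs, we show that bounded depth suffices for all sequence lengths if and only if the RNN is not chaotic, and we give the rates (Theorem 4.2).
3. For LSTMs, we bound the error by a covariance recursion and prove that both a bounded-depth regime and a linear-depth regime occur (Propositions 4.3 and 4.4).

## 2 Related Work

Equivariant weight space layers are due to Navon et al. (2023) and Zhou et al. (2023). On a recurrent matrix they are instances of the graph layers of Maron et al. (2019). For feedforward input networks, Dayan et al. (2026) establish universality under mild conditions on the weights. Sarangi et al. (2026) prove universality of probing. These results concern a fixed input architecture and do not give the error attainable at a prescribed depth.

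The links between message passing and trees, and between nesting depth and treedepth, come from homomorphism counting (Dvořák, 2010; Grohe, 2020). Geerts and Reutter (2022) and Puny et al. (2023) apply such counts to graph networks. That theory describes what can be computed exactly. We need an $L^2$ version, which also excludes approximation through cancellation and rescaling.

Tree expansions of iterations with random matrices appear in Bayati et al. (2015), Montanari and Wein (2022), and Jones and Pesenti (2025). We use the orthogonal diagram basis of the last two works, and Lemmas A.3 and A.6 adapt arguments from this literature. Celentano et al. (2020) prove round-by-round lower bounds for estimation by matrix–vector iterations. Our encoders may also carry hidden tensors of any order. The main new step is to determine their limiting span at each depth (Lemmas A.4 and A.5).

The transition to chaos in random RNNs goes back to Sompolinsky et al. (1988) and, for driven discrete-time networks, to Molgedey et al. (1992). Wide limits of gated RNNs are treated by Yang (2019) and Gilboa et al. (2019). Liang and Tran-Bach (2022) observed that the correlation map of a wide network generates a branching process. We show that the *shape* of the resulting tree measures the depth needed to predict the network.

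## 3 Wide RNNs and Their Encoders

The weights are $m$ recurrent matrices $G^1,\dots,G^m\in\mathbb R^{N\times N}$, input weights and biases $u_i\in\mathbb R^a$, and output weights $v_i\in\mathbb R$, for $i\in[N]$. All entries are independent standard Gaussians. Write $G_{ij}=(G^\kappa_{ij})_{\kappa\le m}$ and $w_i=(u_i,v_i,G_{ii})$. Starting from $h_0=0$, the RNN computes

$$z^\kappa_t=N^{-1/2}G^\kappa h_{t-1},\qquad h_{t,i}=F_t(z_{1,i},\dots,z_{t,i};u_i),\qquad y=N^{-1/2}\,v\cdot h_T .$$

The functions $F_t$ do not depend on $N$. They are bounded, continuous, and Lipschitz in the fields $z$ uniformly in $u$. They absorb the fixed input sequence $x_1,\dots,x_T$.

An LSTM is the case $m=4$. With gains $g_\kappa\ge0$, preactivations $a^\kappa_t=g_\kappa z^\kappa_t+u^\kappa\cdot x_t$ and $c_0=0$, each neuron computes

$$c_t=\sigma(a^1_t)\,c_{t-1}+\sigma(a^2_t)\tanh a^3_t,\qquad h_t=\sigma(a^4_t)\tanh c_t. \tag{1}$$

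An encoder, together with its prediction head, receives the weights and estimates $y$. We consider two classes.

**DWSNets.** Each pair $(i,j)$ starts with a vector $X^0_{ij}$ of polynomials in $G_{ij},G_{ji},w_i,w_j$ and the Kronecker symbol $\delta_{ij}$. A layer replaces $X_{ij}$ by a vector of polynomials in $X_{ij}$, $X_{ji}$, the row and column sums at $i$ and at $j$, and the total sum. All pairs use the same polynomials. After $d$ layers, the output is a polynomial in the total sum. This class contains the recurrent DWSNets of Herrmann et al. with polynomial activations.

**Tensor networks.** These are scalar expressions built from entries of $G_{ij}$ and $w_i$ and from symbols $\delta_{ij}$, using linear combinations, products, and sums over an index. Any number of indices may occur. The *pooling depth* $q$ is the largest number of nested sums, called summation depth by Geerts and Reutter (2022). This class covers polynomial invariant graph networks of every order, as well as layers that multiply matrices.

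In both classes, the coefficients and the number of channels may depend arbitrarily on $N$, on $T$ and on the inputs. For a class $\mathcal E$, define

$$\varepsilon(\mathcal E)=\lim_{\Delta\to\infty}\ \lim_{N\to\infty}\ \min_{f\in\mathcal E,\ \deg f\le\Delta}\frac{\mathbb E(y-f)^2}{\mathbb E y^2},$$

where $\deg f$ is the degree of the output as a polynomial in the weights. We write $\varepsilon_{\rm DWS}(d,T)$ and $\varepsilon_{\rm ten}(q,T)$ for the two classes.

Some limit on complexity is necessary. The $w_i$ are almost surely distinct, so the multiset of triples $(G_{ij},w_i,w_j)$ determines the RNN up to permutation. An encoder of unlimited complexity would need no layers.

## 4 Depth and Prediction Error

All proofs are in Appendix A.

### 4.1 The Influence Tree

Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials, extended to multi-indices by products. Let $\mathbb T$ be the set of finite rooted trees, up to isomorphism, with a label in $[m]$ on each edge and a label in $\mathbb N^a$ on each vertex.

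A *branch* is a pair $b=(\kappa,\tau)\in[m]\times\mathbb T$. A tree $\tau$ is specified by its root label $\lambda$ and by the multiplicity $k_b$ of each branch at its root. Take independent standard Gaussians $u\in\mathbb R^a$ and $Y_b$, one for each branch, and put

$$e_\tau=\mathrm{He}_\lambda(u)\prod_b\mathrm{He}_{k_b}(Y_b).$$

These are all the Hermite products in $(u,Y)$, so they form an orthonormal basis of $L^2(u,Y)$. Let $I_\kappa$ be the linear isometry with $I_\kappa e_\tau=Y_{(\kappa,\tau)}$. It plays the role of multiplication by $N^{-1/2}G^\kappa$. Define

$$H_0=0,\qquad \zeta^\kappa_t=I_\kappa H_{t-1},\qquad H_t=F_t(\zeta_1,\dots,\zeta_t;u).$$

We assume $H_T\ne0$. The **influence tree** $\mathcal T_T$ is the random tree with

$$\Pr(\mathcal T_T=\tau)=\langle H_T,e_\tau\rangle^2/\|H_T\|^2 .$$

Diameter and height are counted in edges. The *treedepth* $\operatorname{td}$ of the empty graph is $0$. For a disconnected graph it is the maximum over the components, and for a connected graph $\Gamma$ it is $1+\min_x\operatorname{td}(\Gamma-x)$.

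**Theorem 4.1.** *The limits defining the errors exist, and for all $d,q\ge0$,*

$$\varepsilon_{\rm DWS}(d,T)=\Pr(\operatorname{diam}\mathcal T_T>2d+1),\qquad \varepsilon_{\rm ten}(q,T)=\Pr(\operatorname{td}\mathcal T_T>q).$$

The lower bounds are the delicate part. The output of a shallow encoder does contain deep trees, with coefficients that vanish as $N$ grows. An encoder might try to cancel its leading terms and magnify the rest. A dimension count shows that this cannot succeed.

### 4.2 The Edge of Chaos

Consider the RNN $h_{t,i}=\tanh(gz_{t,i}+u_i\cdot x_t)$ with $g>0$. Let $|x_t|=\nu>0$ for $t\ge2$, as for one-hot tokens. Choose $V$ such that

$$V=\nu^2+g^2\bar K,\qquad \bar K=\mathbb E\tanh^2(\sqrt V\omega),$$

where $\omega$ denotes a standard Gaussian. We take $|x_1|^2=V$, so that the activity is stationary from the first step. The *correlation map* is

$$C(\rho)=\bar K^{-1}\,\mathbb E\Big[\tanh\big(g\sqrt{\bar K}\,\omega'+\nu\omega\big)\tanh\big(g\sqrt{\bar K}\,\omega''+\nu\omega\big)\Big],$$

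where $\omega',\omega''$ are standard Gaussians with correlation $\rho$, independent of $\omega$. Put

$$\chi=C'(1)=g^2\,\mathbb E\tanh'(\sqrt V\omega)^2 .$$

The mean-field Lyapunov exponent is $\frac12\ln\chi$, and the RNN is called *chaotic* when $\chi>1$. We have $\chi\le g^2$, and $\chi\to\infty$ as $g\to\infty$. Write $\varepsilon(\cdot,\infty)=\sup_T\varepsilon(\cdot,T)$.

**Theorem 4.2.** *Ignoring labels, $\mathcal T_T$ consists of generations $0,\dots,T-1$ of a Galton–Watson tree with offspring generating function $C$. Moreover:*

*(a) If $\chi<1$, then $\varepsilon_{\rm DWS}(d,\infty)=\chi^{(2+o(1))d}$ and $\varepsilon_{\rm ten}(q,\infty)=\exp(-2^{(1+o(1))q})$.*

*(b) If $\chi=1$, then $\varepsilon_{\rm DWS}(d,\infty)=\Theta(1/d)$ and $\Omega(2^{-q})\le\varepsilon_{\rm ten}(q,\infty)\le O(2^{-q/2})$.*

*(c) If $\chi>1$, let $\pi$ be the fixed point of $C$ in $[0,1)$ and let $\chi_*=C'(\pi)<1$. Both $\varepsilon_{\rm DWS}(d,\infty)$ and $\varepsilon_{\rm ten}(q,\infty)$ decrease to $1-\pi$. For $d<T-1$,*

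$$\varepsilon_{\rm DWS}(d,T)\ge(1-\pi)\big(1-\chi_*^{\,T-d-1}\big),$$

*whereas $\varepsilon_{\rm DWS}(T-1,T)=0$. For $q<\lfloor(1-\chi_*)T/4\rfloor$ we have $\varepsilon_{\rm ten}(q,T)\ge1-\pi-o(1)$ as $T\to\infty$. For every $q$ we have $\varepsilon_{\rm ten}(q,T)\le T\chi^T2^{-q}$.*

**Table 1.** Depth needed for relative error $\eta$ on long sequences. The first two rows take $\eta\to0$. The last fixes $0<\eta<1-\pi$.

| Regime | DWSNet layers | Pooling depth, any tensor order |
|---|---|---|
| Ordered, $\chi<1$ | $\sim\dfrac{\log(1/\eta)}{2\log(1/\chi)}$ | $\sim\log_2\log(1/\eta)$ |
| Critical, $\chi=1$ | $\Theta(1/\eta)$ | $\Theta(\log(1/\eta))$ |
| Chaotic, $\chi>1$ | $T-O(1)$ | $\Theta(T)$ |

As $\chi\downarrow1$ with $\nu$ fixed, a Taylor expansion of $C$ at $1$ gives $1-\chi_*\sim\chi-1$. Near the transition, the necessary pooling depth per time step therefore equals the Lyapunov exponent up to absolute constants.

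### 4.3 LSTMs

The cell state of an LSTM couples different time steps, so we replace the correlation map by a map on matrices. Let $K_{st}=\langle H_s,H_t\rangle$ for $0\le s,t\le T$. For $0\preceq Q\preceq K$, set

$$\Phi(Q)_{st}=\mathbb E[F_s(\zeta;u)F_t(\zeta';u)],\qquad F_0=0.$$

Here $\zeta,\zeta'$ are centered, jointly Gaussian, independent of $u$ and independent across gates. Each has covariance $K_{s-1,t-1}$, and their cross-covariance is $Q_{s-1,t-1}$.

**Proposition 4.3.** *Put $r_n=1-\Phi^{\circ n}(0)_{TT}/K_{TT}$. Then $r_n=\Pr(\operatorname{height}\mathcal T_T\ge n)$, and*

$$r_{2d+2}\le\varepsilon_{\rm DWS}(d,T)\le r_{d+1}.$$

**Proposition 4.4.** *For each $R\ge1$ there are $g_-,g_+,B,\delta>0$ with the following property. Consider the LSTM (1) on any input sequence with $|x_t|\le R$ and first coordinate $1$, which supplies the biases.*

*(a) If all gains are at most $g_-$, then $\varepsilon_{\rm DWS}(d,T)\le B\,2^{-d}$ for all $d$ and $T$.*

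*(b) If $g_1,g_2,g_3\le1$ and $g_4\ge g_+$, then $\varepsilon_{\rm DWS}(d,T)\ge\delta$ whenever $2d+3\le T$.*

## 5 Discussion

The encoders constructed in our proofs have size independent of $N$. In this sense the constant parameter count of DWSNets is compatible with accurate prediction. What can force them to grow is the sequence length.

In the ordered regime, the error is governed by long paths in the influence tree. A DWSNet evaluates a path from both ends, which explains the exponent $2d$. Higher-order tensors halve paths repeatedly and gain exponentially more. In the chaotic regime the tree branches at a positive rate. A DWSNet must then be essentially as deep as the probing sequence is long.

Our results have three limits. They concern random weights, not trained ones. The width tends to infinity before $T$ does. The lower bounds cover polynomials of bounded degree, as in the low-degree method, and we have not proved them for ReLU encoders.

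## 6 Conclusion and Future Work

The depth that a polynomial invariant encoder needs to predict a wide random RNN is determined by the shape of one random tree. For tanh RNNs, reading the weights gives an unbounded saving over running the network exactly when the network is not chaotic. Natural next steps are to let the degree and the sequence length grow with $N$, and to measure how prediction error depends on depth in trained model zoos.

## A Proofs

### A.1 Diagrams

A *diagram* $\alpha$ is a finite simple graph with $r\ge0$ distinct ordered roots and with labels. Each vertex carries a multi-index for the variables $w_i$. Each edge carries a nonzero multi-index for the variables $(G_{ij},G_{ji})$. Isomorphisms preserve labels and fix the roots.

Vertices other than roots are *inner*. They induce the graph $\alpha^\circ$, and their number is $n(\alpha)$. A vertex is *void* if it has label zero and no edges. Only roots may be void. The degree $\deg\alpha$ is the sum of all label entries. For given $r$ and degree there are finitely many diagrams.

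An injection $\varphi$ of the vertices into $[N]$ turns the labels into a Hermite product $\mathrm{He}_\alpha(\varphi)$ of the weights. For distinct indices $\mathbf i=(i_1,\dots,i_r)$, define

$$Z_\alpha(\mathbf i)=N^{-n(\alpha)/2}\sum_{\varphi}\mathrm{He}_\alpha(\varphi),$$

summing over injections that send the roots to $\mathbf i$.

A *term of order $s$* is an expression $cN^{-s/2}Z_\gamma$, where $c$ is independent of $N$ and $s\ge0$ is an integer. A *remainder* is a fixed finite sum of terms of positive order. We write $(x)_k$ for the falling factorial and take $N$ large.

**Lemma A.1.** *Let $\alpha,\beta$ have $r$ roots.*

*(a) If they are not isomorphic, then $\mathbb E Z_\alpha(\mathbf i)Z_\beta(\mathbf i)=0$. Also $\mathbb EZ_\alpha(\mathbf i)^2\to|\mathrm{Aut}\,\alpha|$.*

*(b) The product $Z_\alpha Z_\beta$ is a finite sum of terms $cN^{-s/2}Z_\gamma$ with*

$$n(\gamma)\le n(\alpha)+n(\beta),\qquad\deg\gamma\le\deg\alpha+\deg\beta,\qquad\operatorname{td}\gamma^\circ\le s+\max(\operatorname{td}\alpha^\circ,\operatorname{td}\beta^\circ).$$

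*Suppose that $\beta$ has no nonzero labels on or between roots. Then the part of order zero is $\sum_\mu Z_{\gamma(\mu)}$. Here $\mu$ ranges over isomorphisms between a union of components of $\alpha^\circ$ and a union of components of $\beta^\circ$ that also preserve the labeled edges to the roots. The diagram $\gamma(\mu)$ is obtained by joining $\alpha$ and $\beta$ at the roots and deleting the matched components.*

*(c) Apply $N^{-1/2}\sum_{i_r\notin\{i_1,\dots,i_{r-1}\}}$ to $Z_\alpha$. If the last root is not void, the result is $Z_\gamma$, where $\gamma$ is $\alpha$ with that root made inner. If it is void, the result is $N^{-1/2}(N-r+1-n(\alpha))Z_\gamma$, where $\gamma$ is $\alpha$ with that root deleted.*

*Proof.* (a) Distinct Hermite products are orthonormal. Since no inner vertex is void, a product determines its diagram. Each product in the sum occurs $|\mathrm{Aut}\,\alpha|$ times, so $\mathbb EZ_\alpha^2=|\mathrm{Aut}\,\alpha|\,(N-r)_{n(\alpha)}/N^{n(\alpha)}$.

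(b) Group pairs of injections by the partial matching $\mu$ of inner vertices that receive equal indices. Glue along $\mu$, and expand products of Hermite polynomials in a shared variable into Hermite polynomials. An unmatched inner vertex keeps its label and its edges, so only matched inner vertices can become void.

Suppose that $k$ glued inner vertices become void and $s$ do not. Deleting the void ones leaves a diagram $\gamma$ with $n(\gamma)=n(\alpha)+n(\beta)-s-2k$. Its contribution is a constant times

$$N^{-s/2}\,\frac{(N-r-n(\gamma))_k}{N^k}\,Z_\gamma ,$$

which is a sum of terms of order at least $s$. Removing the $s$ surviving glued vertices from $\gamma^\circ$ leaves a subgraph of the disjoint union of $\alpha^\circ$ and $\beta^\circ$. This gives the treedepth bound.

If $s=0$, no matched vertex has an unmatched inner neighbor, so $\mu$ matches whole components. The constant coefficient of $\mathrm{He}_j\mathrm{He}_l$ in the Hermite basis is $\delta_{jl}$. Hence the matched labels must agree, and the coefficient is then $1$.

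(c) The first case is the definition of $Z_\gamma$. In the second, each injection of the other vertices leaves $N-r+1-n(\alpha)$ choices for $i_r$. ∎

In particular, every $Z_\alpha$ has bounded moments of all orders, and remainders tend to zero in $L^2$. A remainder multiplied by a term is again a remainder.

### A.2 The Limiting Span of an Encoder Class

Call a diagram without roots *admissible* for $d$-layer DWSNets if it is a forest whose components have diameter at most $2d+1$. Call it admissible for pooling depth $q$ if its treedepth is at most $q$.

Let $\hom(\alpha)$ be the sum, over *all* maps from the vertices to $[N]$, of the monomial whose exponents are the labels. It is homogeneous of degree $\deg\alpha$. For a rooted diagram, the index of the root is held fixed.

**Lemma A.2.** *In either class, every encoder is a linear combination of the $\hom(\alpha)$ with $\alpha$ admissible. For DWSNets, every such combination is an encoder.*

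*Proof.* Distribute products over linear combinations in a tensor network, and give all summation indices distinct names. In each resulting summand, the nesting of sums arranges the indices in a rooted forest with at most $q$ levels. Two indices of a common factor $G_{ij}$ or $\delta_{ij}$ are comparable in this forest.

Remove each $\delta_{ij}$ by substituting the ancestor for the descendant. This preserves comparability. Unused indices contribute powers of $N$. What remains is $\hom(\alpha)$, and deleting the forest level by level shows $\operatorname{td}\alpha\le q$.

For DWSNets, we claim that each channel of $X^\ell_{ij}$ is a combination of products of the following factors:

- a monomial in $G_{ij},G_{ji},\delta_{ij}$;
- $\hom$ of a tree of height at most $\ell$ rooted at $i$, and of another rooted at $j$;
- $\hom$ of a forest with diameters at most $2\ell-1$.

This holds for $\ell=0$. Summing over one index either merges the two roots, attaches one tree below the other root, or splits off a component of diameter at most $2\ell$. Summing over both gives diameters at most $2\ell+1$. This proves the claim by induction, and also the statement about the output.

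Conversely, $\ell$ layers compute $\hom$ of any rooted tree of height at most $\ell$, working from the leaves upward. A tree of diameter at most $2d+1$ is a single vertex, or has an edge whose two sides have height at most $d$. The final total sum evaluates it, using $\delta_{ij}$ in the first case. The output polynomial forms products and linear combinations. ∎

**Lemma A.3.** *If $\alpha$ is admissible for $d$-layer DWSNets, some such DWSNet of degree at most $\deg\alpha$ equals $Z_\alpha$ plus a remainder.*

*Proof.* First let $\alpha$ be a tree with $n$ vertices. Define $f_\alpha=N^{-n/2}\sum_\varphi\mathrm{He}_\alpha(\varphi)$, summing over maps that give distinct indices to any two vertices at distance one or two.

Write this condition as a product of factors $1-\delta$ and expand. Identifying two vertices at distance at most two in a tree gives a tree, once parallel edges are merged and loops are absorbed into vertex labels. No distance increases. Expanding Hermite polynomials into monomials can only delete edges. By Lemma A.2, $f_\alpha$ is a $d$-layer DWSNet.

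Now group the maps by their partition into fibers, and expand in Hermite products. A contribution with $k$ void blocks and $b$ other blocks is a sum of terms of order at least $n-b-2k$. A singleton block is never void: it keeps its label, and it keeps its edges because its neighbors lie in distinct blocks. Thus $n-b-2k\ge0$, with equality only if every block is a singleton or a void pair.

If both kinds of block occur, some edge joins a singleton to a pair. That edge survives, which is a contradiction. If all blocks are void pairs, let $\iota$ exchange the members of each pair. To vanish, each edge $xx'$ must coincide with another edge, and the distance condition forces this to be $\iota(x)\iota(x')$. Then $\iota$ is an automorphism of a finite tree that fixes no vertex and no edge, which is impossible. So the only term of order zero is $Z_\alpha$.

For a forest, use induction on the number of components. Multiply the encoder for one component by the encoder for the rest. By Lemma A.1(b), the part of order zero is $Z_\alpha$ plus diagrams formed from fewer of the components. Subtract their encoders. ∎

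For tensor networks, a small error can be magnified by later poolings. We control this by allowing one extra unit of treedepth for each factor $N^{-1/2}$.

**Lemma A.4.** *Let $\alpha$ have $r$ roots and $\operatorname{td}\alpha^\circ\le q$. There is an expression $f_\alpha$ with $r$ free indices and pooling depth at most $q$ that, on distinct indices, equals $Z_\alpha$ plus a remainder. Each of its terms $cN^{-s/2}Z_\gamma$ satisfies*

$$n(\gamma)\le n(\alpha),\qquad\deg\gamma\le\deg\alpha,\qquad\operatorname{td}\gamma^\circ\le q+s. \tag{2}$$

*Proof.* We use induction on $n(\alpha)$, for all $r$ and $q$ at once. If $n(\alpha)=0$, take $f_\alpha=Z_\alpha$.

Otherwise it suffices to find an expression of pooling depth at most $q$ whose terms satisfy (2), and whose part of order zero is $Z_\alpha+\sum c_\beta Z_\beta$ with $n(\beta)<n(\alpha)$. Indeed, (2) gives $\operatorname{td}\beta^\circ\le q$. So $f_\beta$ exists by induction, and subtracting $\sum c_\beta f_\beta$ finishes the proof.

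*Case 1: $\alpha^\circ$ is disconnected.* Split its components into two nonempty groups. This gives diagrams $\alpha_1,\alpha_2$, where $\alpha_1$ receives all labels on and between roots. Take $f_{\alpha_1}f_{\alpha_2}$. By Lemma A.1(b), terms of orders $s_1,s_2$ multiply to terms of order $s_1+s_2+s$ with treedepth at most $s+q+\max(s_1,s_2)$. Hence (2) holds. At order zero, the empty matching gives $Z_\alpha$, and every other matching deletes inner vertices.

*Case 2: $\alpha^\circ$ is connected.* Choose an inner vertex $x$ with $\operatorname{td}(\alpha^\circ-x)\le q-1$, and make it a new last root. Call this diagram $\alpha^+$. Take $f_{\alpha^+}$ for depth $q-1$ and apply the pooling of Lemma A.1(c), enforcing distinctness with factors $1-\delta$.

Since $x$ is not void, $Z_{\alpha^+}$ becomes $Z_\alpha$. Every other term has order $s\ge1$, at most $n(\alpha)-1$ inner vertices, and treedepth at most $q-1+s$.

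- If $x$ is not void in that term, the order stays $s$. The treedepth and the number of inner vertices grow by at most one.
- If $x$ is void, we obtain terms of order at least $s-1$ with the same inner graph. Its treedepth is at most $q+(s-1)$.

So (2) holds. New terms of order zero arise only in the second case, and they have fewer than $n(\alpha)$ inner vertices. ∎

**Lemma A.5.** *Fix one of the classes and a degree $\Delta$. Let $\mathcal V_N$ be the space of its encoders of degree at most $\Delta$, and let $\mathcal A$ be the set of admissible diagrams of degree at most $\Delta$. For any sequence $y_N$ bounded in $L^2$,*

$$\|\mathrm{Proj}_{\mathcal V_N}y_N\|^2=\sum_{\alpha\in\mathcal A}\frac{\langle y_N,Z_\alpha\rangle^2}{|\mathrm{Aut}\,\alpha|}+o(1).$$

*Proof.* By Lemma A.2 and homogeneity, $\dim\mathcal V_N\le|\mathcal A|$. By Lemma A.3, or Lemma A.4 with $r=0$, the space contains an $f_\alpha$ with $\|f_\alpha-Z_\alpha\|\to0$ for each $\alpha\in\mathcal A$. Their Gram matrix tends to $\operatorname{diag}(|\mathrm{Aut}\,\alpha|)$. For large $N$ they are therefore linearly independent, and so form a basis of $\mathcal V_N$. Computing the projection in this basis gives the formula. ∎

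### A.3 The Expansion of the RNN

For a random vector $x\in\mathbb R^N$, put $\|x\|_N^2=\mathbb E|x|^2/N$. Regard $\tau\in\mathbb T$ as a diagram with one root. Its vertex labels refer to $u$, and an edge labeled $\kappa$ stands for the single variable $G^\kappa_{\text{parent},\text{child}}$. Define a linear map $J$ from polynomials in $(u,Y)$ to random vectors by

$$(Je_\tau)_i=Z_\tau(i)/\sqrt{|\mathrm{Aut}\,\tau|}.$$

By Lemma A.1(a), $\|JP\|_N\to\|P\|$ and $\mathbb E(JP)_i=\mathbb EP$.

**Lemma A.6.** *For each $t$ and $\eta>0$ there is a polynomial $P$ with $\|H_t-P\|<\eta$ and $\limsup_N\|h_t-JP\|_N<\eta$.*

*Proof. Products.* Suppose the branch $b$ occurs $k$ times at the root of $\tau$. Let $\tau\pm b$ denote $\tau$ with one copy added or removed. Let $A$ be the number of automorphisms of the tree whose only branch is $b$.

Lemma A.1(b) gives $kA$ nonempty matchings of order zero. Also $|\mathrm{Aut}(\tau+b)|=(k+1)A\,|\mathrm{Aut}\,\tau|$. Hence, entrywise and up to a remainder,

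$$JY_b\cdot Je_\tau=\sqrt{k+1}\,Je_{\tau+b}+\sqrt k\,Je_{\tau-b}=J(Y_be_\tau),$$

where the last step is the Hermite recurrence. Multiplication by a coordinate of $u$ commutes with $J$ exactly. So for every polynomial $P$,

$$(JP)_i=P\big(u_i,(JY)_i\big)+\text{remainder}. \tag{3}$$

Taking expectations shows that all joint moments of $(u_i,(JY)_i)$ converge to those of $(u,Y)$. By the method of moments, expectations also converge for continuous functions of polynomial growth in finitely many of these variables.

*Matrix multiplication.* Split $N^{-1/2}\sum_jG^\kappa_{ij}Z_\tau(j)$ into three parts.

- The summand $j=i$ is a term of order one.
- For $j\ne i$, the injections that avoid $i$ give $Z$ of the tree with the single branch $(\kappa,\tau)$.
- The injections that send a given inner vertex to $i$ give a term of order one. Indeed, $G^\kappa_{ij}$ does not already occur in such a product, because the root $j$ is not a child.

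Therefore $N^{-1/2}G^\kappa JP=JI_\kappa P$ up to a remainder.

*Induction on $t$.* The case $t=0$ is trivial. Choose polynomials $P_s$ for $s<t$ with accuracy $\eta'$. The event $\|G^\kappa\|_{\rm op}>3\sqrt N$ has exponentially small probability. Since $\|G^\kappa\|_{\rm op}/\sqrt N$ and the entries of $h_s$ and $JP_s$ have bounded moments, this event is negligible. Thus

$$\limsup_N\|z^\kappa_{s+1}-JI_\kappa P_s\|_N\le3\eta'.$$

Let $\Psi(u,Y)$ be $F_t$ evaluated at the fields $I_\kappa P_s$. These fields are linear in finitely many $Y_b$, so $\Psi$ is a bounded continuous function of finitely many Gaussians. By the Lipschitz property, both $\|H_t-\Psi\|$ and $\limsup_N\|h_t-\Psi(u,JY)\|_N$ are $O(\eta')$.

Choose a polynomial $P$ with $\|\Psi-P\|<\eta'$. By (3) and the convergence of expectations, $\|\Psi(u,JY)-JP\|_N\to\|\Psi-P\|$. Taking $\eta'$ small completes the induction. ∎

**Proof of Theorem 4.1.** Let $\tau^v$ be the unrooted diagram obtained from $\tau$ by adding the variable $v$ to the label of its root. Then $N^{-1/2}\sum_iv_iZ_\tau(i)=Z_{\tau^v}$. The map $\tau\mapsto\tau^v$ is injective, and it preserves the underlying tree and its automorphism group.

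Since $v$ is independent of $h_T$ and $JP$,

$$\|y-N^{-1/2}v\cdot JP\|=\|h_T-JP\|_N .$$

Lemmas A.6 and A.1(a) now give $\mathbb Ey^2\to\|H_T\|^2$. They also show that $\langle y,Z_\alpha\rangle/\sqrt{|\mathrm{Aut}\,\alpha|}$ tends to $\langle H_T,e_\tau\rangle$ if $\alpha=\tau^v$, and to $0$ for all other $\alpha$.

By Lemma A.5, the optimal relative error at degree $\Delta$ tends to

$$1-\Pr\big(\mathcal T_T^{\,v}\text{ is admissible and has degree at most }\Delta\big).$$

Let $\Delta\to\infty$. ∎

### A.4 Tanh RNNs

We use the following classical facts (see Athreya and Ney, 1972). Let $\mathcal T$ be a Galton–Watson tree whose offspring law has generating function $C$, mean $\chi$, finite moments of all orders, and $C''(1)>0$.

- If $\chi<1$, then $\Pr(\operatorname{height}\ge n)=\Theta(\chi^n)$, and $|\mathcal T|$ has finite moments of all orders.
- If $\chi=1$, then $\Pr(\operatorname{height}\ge n)=\Theta(1/n)$ and $\Pr(|\mathcal T|\ge n)=O(n^{-1/2})$.
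- If $\chi>1$, then $\mathcal T$ is infinite with probability $1-\pi$. Given this event, the vertices with infinitely many descendants form a Galton–Watson tree, the *backbone*. Each backbone vertex has at least one backbone child, and exactly one with probability $\chi_*<1$.

Treedepth is monotone under subgraphs. A path with $2^q$ vertices has treedepth $q+1$. A tree with $n$ vertices has treedepth at most $1+\log_2n$, by repeated deletion of centroids.

**Proof of Theorem 4.2.** By induction, $\|H_t\|^2=\bar K$ for $t\ge1$. The variable $H_1$ depends only on $u$, so $\mathcal T_1$ is a single vertex. For $t\ge2$, we have $\zeta_t/\sqrt{\bar K}=\sum_\tau\theta_\tau Y_\tau$ with $\theta_\tau^2=\Pr(\mathcal T_{t-1}=\tau)$.

Expand $H_t=\sum_k\psi_k(u)\,\mathrm{He}_k(\zeta_t/\sqrt{\bar K})$ and use the addition formula

$$\mathrm{He}_k\Big(\sum_\tau\theta_\tau Y_\tau\Big)=\sum_{\sum k_\tau=k}\sqrt{\frac{k!}{\prod_\tau k_\tau!}}\ \prod_\tau\theta_\tau^{k_\tau}\,\mathrm{He}_{k_\tau}(Y_\tau).$$

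The squared coefficients are multinomial probabilities. So the root of $\mathcal T_t$ has $k$ children with probability $p_k=\|\psi_k\|^2/\bar K$, and their subtrees are independent copies of $\mathcal T_{t-1}$. Mehler's formula gives $\sum_kp_k\rho^k=C(\rho)$. Gaussian integration by parts gives, for $k\ge1$,

$$C^{(k)}(1)=g^{2k}\bar K^{k-1}\,\mathbb E\tanh^{(k)}(\sqrt V\omega)^2\in(0,\infty).$$

Hence the facts above apply. The suprema over $T$ are the corresponding probabilities for the untruncated tree $\mathcal T$.

*(a)* Put $L=2d+2$. Then $\Pr(\operatorname{diam}\ge L)\ge\Pr(\operatorname{height}\ge L)=\Theta(\chi^L)$. For the upper bound, count paths with $L$ edges according to their vertex closest to the root. Their expected number is at most

$$(1-\chi)^{-1}\big(\chi^L+L\,C''(1)\chi^{L-2}\big).$$

This proves the first rate.

Write $\varepsilon_q=\Pr(\operatorname{td}\mathcal T>q)$. Long paths give $\varepsilon_q=\Omega(\chi^{2^q})$.

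If $\operatorname{td}\mathcal T>q+1$, there are two disjoint subtrees of treedepth above $q$. Otherwise all such subtrees would share a vertex, by the Helly property of subtrees, and deleting that vertex would show $\operatorname{td}\mathcal T\le q+1$. So for some vertex $x$, both the descendant tree $\mathcal T_x$ and its complement have treedepth above $q$.

Given that $x$ exists, $\mathcal T_x$ is a copy of $\mathcal T$ independent of its complement. Summing over $x$ and applying Hölder's inequality gives, for every $p>2$,

$$\varepsilon_{q+1}\le\varepsilon_q\,\mathbb E\big[|\mathcal T|\,\mathbf 1_{\operatorname{td}\mathcal T>q}\big]\le\big(\mathbb E|\mathcal T|^p\big)^{1/p}\,\varepsilon_q^{\,2-1/p}.$$

Since $\varepsilon_q\to0$, eventually $\varepsilon_{q+1}\le\varepsilon_q^{2-2/p}$. As $p$ is arbitrary, the second rate follows.

*(b)* Use $\operatorname{height}\le\operatorname{diam}\le2\operatorname{height}$, together with

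$$\Pr(\operatorname{height}\ge2^q)\le\Pr(\operatorname{td}>q)\le\Pr(|\mathcal T|\ge2^q).$$

*(c)* Diameter and treedepth are infinite exactly when $\mathcal T$ is. This gives both limits. Also $\operatorname{diam}\mathcal T_T\le2(T-1)$, so $T-1$ layers give zero error.

Given survival, the backbone branches in one of the generations $0,\dots,T-d-2$ with probability $1-\chi_*^{T-d-1}$. In that case $\mathcal T_T$ contains a path with $2d+2$ edges. This proves the DWSNet lower bound.

For tensor networks, put $p=1-\chi_*$ and $\ell=\lfloor pT/4\rfloor$. Follow the backbone to its first branching vertex, keep two children, and repeat until there are $\ell$ levels of branching vertices. The result contains a subdivided complete binary tree with $\ell$ levels. Its treedepth is at least $\ell$, by induction, since deleting a vertex leaves one of the two main subtrees intact.

Along each of the at most $2^\ell$ root-to-leaf paths, the number of vertices is a sum of $\ell$ independent geometric variables with parameter $p$. This sum is stochastically at most $\ell+S/p$, where $S$ is a sum of $\ell$ unit exponentials. Chernoff's bound gives $\Pr(S>3\ell)\le(3e^{-2})^\ell$. So with conditional probability at least $1-(6e^{-2})^\ell=1-o(1)$, all these paths have at most $4\ell/p\le T$ vertices. Then $\operatorname{td}\mathcal T_T\ge\ell>q$.

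Finally, Markov's inequality gives $\Pr(\operatorname{td}\mathcal T_T>q)\le\Pr(|\mathcal T_T|\ge2^q)\le T\chi^T2^{-q}$. ∎

### A.5 LSTMs

Let $\Pi_n$ be the projection onto the span of the $e_\tau$ with height below $n$, so that $\Pi_0=0$. By the definition of $e_\tau$, the operator $\Pi_{n+1}$ is conditional expectation given

$$\mathcal F_n=\big(u,\ Y_{(\kappa,\tau)}:\operatorname{height}\tau<n\big).$$

Put $D_n(t)=\|H_t-\Pi_nH_t\|^2$. Given $\mathcal F_n$, the field $\zeta^\kappa_t$ is Gaussian with mean $I_\kappa\Pi_nH_{t-1}$ and variance $D_n(t-1)$. Moreover,

$$D_{n+1}(t)=\mathbb E\operatorname{Var}(H_t\mid\mathcal F_n). \tag{4}$$

**Proof of Proposition 4.3.** Let $Q_n$ be the Gram matrix of $(\Pi_nH_t)_t$. Two copies of the fields that are conditionally independent given $\mathcal F_n$ have cross-covariance $(Q_n)_{s-1,t-1}$. Hence $Q_{n+1}=\Phi(Q_n)$, and $Q_0=0$. It follows that

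$$r_n=D_n(T)/K_{TT}=\Pr(\operatorname{height}\mathcal T_T\ge n).$$

Now apply Theorem 4.1 and $\operatorname{height}\le\operatorname{diam}\le2\operatorname{height}$. ∎

**Proof of Proposition 4.4.** We work with the limiting fields $\zeta$. The four processes $(a^\kappa_t)_t$ are independent, centered and Gaussian, with variances in $[1,g_\kappa^2+R^2]$. We take $g_-\le1$, so that $g_1,g_2,g_3\le1$ in both parts. All constants depend only on $R$.

*The cell state is not small.* Fix $t\ge1$. Let $P_k=\prod_{s=t-k+1}^t\sigma(a^1_s)$ for $0\le k\le t$, and let $b$ be the bias of the forget gate. Each $a^1_s-b$ is independent of $b$ and has variance at most $R^2$. Hölder's inequality gives

$$\mathbb E[P_k^{\,p}\mid b]\le\mathbb E_\omega\,\sigma(b+R|\omega|)^{pk},\qquad p=1,2. \tag{5}$$

Since $\sum_{k\ge1}\sigma(x)^k=e^x$, we get $\mathbb E[\sum_{k\ge1}P_k\mid b]\le e^b\,\mathbb Ee^{R|\omega|}$. Conditioning on $b$ being sufficiently negative and using Markov's inequality, we find that $\sum_{k\ge1}P_k\le1/8$ with probability bounded below.

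Independently, $a^2_t\ge0$ and $|a^3_t|\ge1$ hold with probability bounded below. Since $|\sigma(a^1_t)c_{t-1}|\le\sum_{k\ge1}P_k$, these events give $|c_t|\ge\frac12\tanh1-\frac18>\frac14$. So there is $\beta>0$ with

$$\mathbb E\tanh^2c_t\ge\beta,\qquad\beta/4\le K_{tt}\le1\qquad(t\ge1).$$

*(a)* The derivatives of $H_t$ with respect to $a^2_s$ and $a^3_s$ are at most $P_{t-s}$ in absolute value. The derivative with respect to $a^1_s$ is at most $\sum_{k>t-s}P_k$. The output gate contributes only at $s=t$, with derivative at most $1$.

The binomial theorem gives $\sigma(x)^{2k}\le e^{6x}/\binom{2k}{6}$ for $k\ge3$. With (5), this yields $\|P_k\|=O(k^{-3})$. Therefore $\sum_{\kappa,s}\|\partial H_t/\partial a^\kappa_s\|\le M$ for a constant $M$.

Apply the Gaussian Poincaré inequality to (4), and bound the conditional covariances by Cauchy–Schwarz. This gives

$$D_{n+1}(t)\le g_-^2M^2\max_sD_n(s).$$

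Choose $g_-$ with $g_-^2M^2\le1/2$. Then $D_n(t)\le2^{-n}$, and Proposition 4.3 gives the claim with $B=2/\beta$.

*(b)* Let $0<\delta\le\beta/4$ and $g_4\ge g_+:=\max(R,\delta^{-1/2})$. Suppose $D_n(t-1)\ge\delta$. Write

$$a^4_t=A+g_4\sqrt{D_n(t-1)}\,\omega,\qquad A=\mathbb E[a^4_t\mid\mathcal F_n].$$

The variable $A$ is a centered Gaussian of variance at most $2g_4^2$. So $|A|\le g_4\sqrt\delta$ has probability $\Omega(\sqrt\delta)$. On this event, $\omega\ge2$ implies $a^4_t\ge1$, and $\omega\le-2$ implies $a^4_t\le-1$. Hence $\mathbb E\operatorname{Var}(\sigma(a^4_t)\mid A)\ge c\sqrt\delta$ for an absolute constant $c>0$.

Conditioning additionally on the first three gates can only decrease (4). Those gates determine $c_t$ and are independent of the fourth. Thus

$$D_{n+1}(t)\ge\beta c\sqrt\delta .$$

Fix $\delta=\min(\beta/4,\beta^2c^2)$, so that the right side is at least $\delta$. Since $D_0(t)=K_{tt}\ge\delta$ for $t\ge1$, induction gives $D_n(t)\ge\delta$ whenever $t>n$. For $T\ge2d+3$, Proposition 4.3 yields

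$$\varepsilon_{\rm DWS}(d,T)\ge D_{2d+2}(T)/K_{TT}\ge\delta. \qquad ∎$$
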